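# Beyond the Block Average: Sharp Power Bounds for Block-Based Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The $B$-test splits the data into $m$ blocks and averages the maximum mean discrepancy (MMD) statistics of the blocks. It needs about $\sqrt m$ times as many samples as the quadratic time test. We ask whether this loss is due to the splitting or to the averaging. For every kernel, we find the smallest local alternative that any function of the block statistics can detect, up to constants depending only on the error probabilities. The power of the average never increases with $m$, and the average is optimal when five or more eigenvalues of the kernel are comparable to the largest. With at most four dominant eigenvalues it can be far from optimal. With two, a block test can match the quadratic time test at a fraction of its cost; with one, it can use fewer samples by an arbitrarily large factor. The main tool is a two-sided formula for the Hellinger distance between central and noncentral weighted $\chi^2$ distributions.

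## 1 Introduction

A two-sample test receives $n$ independent draws from each of $P$ and $Q$, and decides between $\mathcal H_0:P=Q$ and $\mathcal H_A:P\ne Q$. The standard kernel test estimates the squared MMD by a U-statistic, at cost $O(n^2)$ [1]. The $B$-test of Zaremba, Gretton and Blaschko [2] computes this U-statistic on $m=n/B$ disjoint blocks of size $B$ and averages the results, at cost $O(n^2/m)$.

The price is power. The smallest squared MMD that the average detects is larger by a factor of order $\sqrt m$ [3, 4]. Later fast tests therefore replace the block statistics by other computations, such as coresets [4]. These lower bounds, however, concern only the average. Zaremba et al. close by pointing to the two-stage statistics of Ho and Shieh [5], which multiply block statistics and are reported to outperform the full U-statistic, and they suggest trying this for the MMD. This leads to a broader question: *what is the best test that can be computed from the $m$ numbers which the $B$-test averages?*

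We answer it for local alternatives. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the weights of the limiting null distribution, and put
$$\Lambda_j=\Big(\sum_{l\ge j}\lambda_l^2\Big)^{1/2},\qquad G_j=(\Lambda_1\cdots\Lambda_j)^{1/j}.$$
The quadratic time test needs $n\,\mathrm{MMD}^2$ to be of order $\Lambda_1$, and the $B$-test needs $\sqrt m\,\Lambda_1$. We show that the boundary for arbitrary functions of the block statistics is
$$r_m=\max\Big\{\frac{G_1}{m},\ \ G_2,\ \ m^{1/3}G_3,\ \ \Big(\frac m{\ell_m}\Big)^{1/2}G_4\Big\},\qquad 
\ell_m=1+\log_+\frac{\Lambda_4}{\max\{G_4/\sqrt m,\ \Lambda_5\}}, \tag{1}$$
where the last term is zero if $\Lambda_4=0$. Nothing smaller can be detected. A single test attains $r_m$ against all alternatives that lie outside the four leading eigendirections. In particular, the best number of blocks for these alternatives is about $(\Lambda_1/\Lambda_2)^{1/2}$, which may be much larger than one. For the average, by contrast, we prove that one block is always best.

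Several earlier results are close to ours. For equal weights, the monotonicity of power in the degrees of freedom is classical [6, 7]. The exponents in (1) are those of the gamma location family, which is non-regular for small shape [8]. For general weights, Götze et al. [9] bound the Kolmogorov distance between central and noncentral sums by a multiple of the signal divided by $G_2$, and Bobkov, Naumov and Ulyanov [10] show that the maximum of the central density has order $1/G_2$. These bounds correspond to the second term of (1). Testing from many blocks requires the Hellinger distance, which we determine for all weights and noncentralities. Vuursteen et al. [11] study combinations of real-valued statistics in the isotropic normal means model, in the worst case over directions. Our bounds hold for each spectrum and each alternative.

## 2 Theory

We first describe the joint limit of the block statistics, and then treat their average. We next measure the information in a single block, and derive (1) from it. Finally, we let the number of blocks grow with the sample size. Throughout, $C$, $\lesssim$ and $\asymp$ involve absolute constants only.

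### 2.1 Definition and asymptotics of block tests

Let $k$ be a bounded measurable kernel with a separable reproducing kernel Hilbert space. Fix a distribution $P_0$ and a bounded function $p$ with $P_0$-mean zero. We observe independent $x_j\sim(1+p/\sqrt n)P_0$ and $y_j\sim(1-p/\sqrt n)P_0$, so that $\mathcal H_0$ is $p=0$. With $v_j=k(x_j,\cdot)-k(y_j,\cdot)$, the statistic of block $i$ is
$$\hat\eta(i)=\frac1{B(B-1)}\sum_{j\ne j'\text{ in block }i}\langle v_j,v_{j'}\rangle .$$

Let $\Sigma$ be the covariance operator of $v_j$ under $\mathcal H_0$. Its eigenvalues $\lambda_l$ are summable. We assume $\lambda_1>0$, and pad a finite spectrum with zeros. Let $e_l\in L^2(P_0)$ be the corresponding orthonormal eigenfunctions of the centered kernel. Set $\delta_l=\sqrt2\langle p,e_l\rangle$, with $\delta_l=0$ if $\lambda_l=0$. The signal is
$$\Delta:=n\,\mathrm{MMD}^2=\sum_l\lambda_l\delta_l^2 .$$
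Ratios of thresholds on $\Delta$ are thus ratios of sample sizes.

Put $\hat W_i=(B-1)\hat\eta(i)+\sum_l\lambda_l$. For fixed $m$, the central limit theorem in Hilbert space shows that $(\hat W_1,\dots,\hat W_m)$ converges in distribution to independent copies $W_1,\dots,W_m$ of $W(\delta/\sqrt m)$, where
$$W(\delta)=\sum_l\lambda_l(Z_l+\delta_l)^2,\qquad Z_l\ \text{ i.i.d. }\mathcal N(0,1).$$
A *block test* is any test based on $W_1,\dots,W_m$. If its rejection region has a Lebesgue-null boundary, then its error probabilities are the limits of those obtained by applying it to the $\hat W_i$.

Our arguments rest on the Laplace transform
$$\mathbb E\,e^{-tW(\delta)}=L(t)\,e^{-D_\delta(t)},\qquad L(t)=\prod_l(1+2t\lambda_l)^{-1/2},\qquad D_\delta(t)=\sum_l\frac{t\lambda_l\delta_l^2}{1+2t\lambda_l}. \tag{2}$$
Note that $2D_\delta(t)$ is the squared mean difference normalized by $\Sigma+(2t)^{-1}I$, the quantity behind the regularized kernel Fisher discriminant [12]. The lower tail of a block statistic thus gives access to this quantity, although no matrix has been inverted.

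The factor $e^{-D_\delta}$ is the Laplace transform of a compound Poisson variable $Y_\delta\ge0$, whose jumps are exponential with mean $2\lambda_l$ and occur at rate $\delta_l^2/2$. Hence
$$W(\delta)\overset{D}{=}W(0)+Y_\delta, \tag{3}$$
with independent summands. We have $\mathbb EY_\delta=\sum_l\lambda_l\delta_l^2$ and $\operatorname{Var}Y_\delta=4\sum_l\lambda_l^2\delta_l^2$. Moreover, $Y_\delta$ is the sum of $N$ independent copies of $Y_{\delta/\sqrt N}$.

### 2.2 Averaging the blocks

By (3), $\sum_iW_i$ has the law of $S_m+Y_\delta$, where $S_m$ is a sum of $m$ independent copies of $W(0)$. Additional blocks therefore add independent noise. This does not by itself imply a loss of power. Arbitrary noise is guaranteed to spread out the quantiles only when the density is log-concave [13], and the density of $W(0)$ need not be.

**Theorem 2.1.** *For every spectrum, every $\delta$ and every $\alpha\in(0,1)$, the power of the level $\alpha$ test that rejects for large $\sum_iW_i$ is nonincreasing in $m$.*

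*Proof.* Let $f_m$, $F_m$ and $q_m$ be the density, distribution function and quantile function of $S_m$. The density is smooth and positive on $(0,\infty)$. Put $I_m(u)=f_m(q_m(u))$.

It suffices to show $I_{m+1}\le I_m$. Indeed, since $q_m'=1/I_m$, every difference of quantiles is then nondecreasing in $m$. Consequently $\mathbb P(S_m>q_m(1-\alpha)-y)$ is nonincreasing in $m$ for each $y\ge0$, and we integrate over $y=Y_\delta$.

Let $\rho=-f_m'/f_m$ and $\theta_0=1/(2\lambda_1)$. For $\theta<\theta_0$, the function $e^{\theta x}f_m(x)$ is proportional to the density of a weighted $\chi^2$ sum with weights $\lambda_l/(1-2\theta\lambda_l)$. This law is self-decomposable, and every self-decomposable law is unimodal [14]. So $\rho-\theta$ never passes from positive to negative values. As this holds for every $\theta<\theta_0$, the function $\min\{\rho,\theta_0\}$ is nondecreasing. Fix $u\in(0,1)$ and put $x=q_m(u)$.

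Suppose first that $\rho(x)<\theta_0$. Then $\rho\le\rho(x)$ to the left of $x$, and $\rho\ge\rho(x)$ to the right. Since $I_m'=-\rho\circ q_m$, the graph of $I_m$ lies below its tangent at $u$:
$$f_m(y)\le I_m(u)+I_m'(u)\,(F_m(y)-u).$$
This also holds for $y<0$, where the left side vanishes and the right side is a limit of nonnegative values. Taking $y=q_{m+1}(u)-W(0)$ and then expectations gives $I_{m+1}(u)\le I_m(u)$.

Suppose next that $\rho(x)\ge\theta_0$. Then $\rho\ge\theta_0$ on $[x,\infty)$, so $I_m(u)\ge\theta_0(1-u)$. On the other hand, $S_{m+1}$ has the independent summand $\lambda_1\chi^2_2$, which is exponential with rate $\theta_0$. Thus $f_{m+1}\le\theta_0(1-F_{m+1})$, and $I_{m+1}(u)\le\theta_0(1-u)$. $\square$

We also record the familiar order of the loss. The variance of $S_m$ is $2m\Lambda_1^2$, and that of $Y_\delta$ is at most $4\Lambda_1\Delta$. By Chebyshev's inequality, the average has power at least $1-\beta$ once
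$$\Delta\ge C_{\alpha,\beta}\sqrt m\,\Lambda_1. \tag{4}$$
Conversely, a Gaussian polynomial of degree two with standard deviation $\sigma$ lies in a given interval of length $y$ with probability at most $C\sqrt{y/\sigma}$ [15]. Combining this with $\mathbb P(Y_\delta>y)\le\Delta/y$ bounds the power by $\alpha+C(\Delta/(\sqrt m\Lambda_1))^{1/3}$. So (4) has the right order for every alternative.

### 2.3 The information in one block

Let $H(\delta)$ be the Hellinger distance between the laws of $W(\delta)$ and $W(0)$, that is, the $L^2$ distance between the square roots of their densities. Define
$$\mathcal T=\Big[\frac1{2\Lambda_1},\frac1{\Lambda_5}\Big],\qquad \pi(t)=\prod_{j=1}^4(1+t\Lambda_j)^{-1/2},$$
where $\mathcal T$ is unbounded if $\Lambda_5=0$.

**Theorem 2.2.** *For every spectrum and every $\delta\in\ell^2$,*
$$H(\delta)^2\asymp\mathcal I(\delta):=\int_{\mathcal T}\pi(t)\,\min\{1,D_\delta(t)\}^2\,\frac{dt}t .$$

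We use repeatedly that $\Lambda_j\le2\lambda_j+\Lambda_5$ for $j\le 4$, and hence
$$1+t\lambda_j\le1+t\Lambda_j\le2(1+t\lambda_j)\qquad(j\le4,\ t\le1/\Lambda_5). \tag{5}$$
The lower bound comes from an explicit family of statistics.

**Lemma 2.3.** *For measurable $u:\mathcal T\to[0,1]$, let*
$$\varphi_u(w)=\int_{\mathcal T}\pi(t)u(t)\frac{e^{-tw}}{L(t)}\frac{dt}t .$$
*Then, for every $\delta$,*
$$\mathbb E\varphi_u(W(0))-\mathbb E\varphi_u(W(\delta))=\int_{\mathcal T}\pi u\,(1-e^{-D_\delta})\frac{dt}t,\qquad \mathbb E\varphi_u(W(\delta))^2\lesssim\int_{\mathcal T}\pi u^2\frac{dt}t .$$

*Proof.* The identity follows from (2). Since $\varphi_u$ is nonnegative and nonincreasing, (3) reduces the inequality to the case $\delta=0$. Put
$$\kappa(t)=\frac{L(t)^2}{L(2t)}=\prod_l\frac{(1+4t\lambda_l)^{1/2}}{1+2t\lambda_l},\qquad
K(s,t)=\frac{L(s+t)}{\sqrt{L(2s)L(2t)}}=\prod_l\frac{[(1+4s\lambda_l)(1+4t\lambda_l)]^{1/4}}{(1+2(s+t)\lambda_l)^{1/2}} .$$
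Each factor of $\kappa$ is at least $(1+2t\lambda_l)^{-1/2}$, and also at least $e^{-2t^2\lambda_l^2}$. Using the first bound for $l\le4$ and the second for $l\ge5$ gives $\kappa\gtrsim\pi$ on $\mathcal T$.

Each factor of $K$ is at most one. For $s\le t$ in $\mathcal T$, the first factor and (5) give
$$K(s,t)\le\sqrt2\Big(\frac{1+4s\lambda_1}{1+4t\lambda_1}\Big)^{1/4}\le\sqrt2\Big(\frac{12s}t\Big)^{1/4}.$$
Thus $\int_{\mathcal T}K(s,t)\,ds/s$ is bounded uniformly in $t$. By the Schur test,
$$\mathbb E\varphi_u(W(0))^2=\iint_{\mathcal T^2}\frac{\pi(s)u(s)\,\pi(t)u(t)}{\sqrt{\kappa(s)\kappa(t)}}K(s,t)\frac{ds}s\frac{dt}t\lesssim\int_{\mathcal T}\pi u^2\frac{dt}t .\qquad\square$$

*Proof of Theorem 2.2.* By the Cauchy–Schwarz inequality, the two means of any $\varphi$ differ by at most $H(\delta)$ times the square root of twice the sum of its two second moments. Take $u=\min\{1,D_\delta\}$, so that $1-e^{-D_\delta}\ge u/2$. Lemma 2.3 gives $\mathcal I\lesssim H\sqrt{\mathcal I}$, which is the lower bound. The upper bound takes four steps.

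*Step 1: conditioning.* Adding the same independent variable to two laws cannot increase their Hellinger distance. By (3) and the triangle inequality, we may therefore assume that $\delta$ is supported on one of the six sets
$$A=\{1\},\ \dots,\ \{5\},\ \{6,7,\dots\},$$
since restricting $\delta$ only decreases $\mathcal I$. Put $c=\sum_{l\in A}\lambda_l\delta_l^2$ and $\lambda_A=\max_{l\in A}\lambda_l$, and assume $c>0$.

Consider the first five coordinates of $Z$ outside $A$. Let $U$ be their direction on the unit sphere, and let $R\sim\chi^2_5$ be their squared length, which is independent of $U$. They contribute $\omega R$ to $W$, where $\omega=\omega(U)$ is a convex combination of their weights. The law of $U$ does not depend on $\delta$. Hence $H^2\le\mathbb EH_U^2$, where $H_U$ is the distance between the conditional laws given $U$.

*Step 2: reduction to the null.* The triangle inequality and the divisibility of $Y_\delta$ give $H_U(\delta)\le NH_U(\delta/\sqrt N)$. The Gaussian likelihood ratio for the shift $\sqrt s\,\delta$, averaged with that for $-\sqrt s\,\delta$, is
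$$e^{-s\|\delta\|^2/2}\cosh(\sqrt s\langle\delta,Z\rangle)=1+\tfrac s2\big(\langle\delta,Z\rangle^2-\|\delta\|^2\big)+O(s^2)\quad\text{in }L^2. \tag{6}$$
Its conditional expectation given $(W,U)$ is the likelihood ratio of $(W,U)$. The mixed terms $Z_lZ_{l'}$ drop out by sign symmetry. Using $(\sqrt x-1)^2\le(x-1)^2$ and letting $N\to\infty$, we obtain
$$H_U\le\frac12\sum_{l\in A}\delta_l^2b_l,\qquad b_l^2=\mathbb E\big[\,\mathbb E[Z_l^2-1\mid W,U]^2\,\big|\,U\big],$$
where all expectations are now under the null.

*Step 3: bounding $b_l$.* Clearly $b_l\le\sqrt2$. For a second bound, cut the coordinates other than $l$ into consecutive groups of five. The first group is that of Step 1. Group $\nu$ contributes $\omega_\nu R_\nu$, where the $R_\nu\sim\chi^2_5$ are independent of each other and of all the directions, and $\omega_\nu\ge\lambda_{5\nu+1}$. Therefore
$$\Omega^2:=\sum_\nu\omega_\nu^2\ge\frac{\omega^2}2+\frac{\Lambda_6^2}{10}.$$
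We may assume that the right side is positive, as otherwise the first bound is all we need.

The $\chi^2_5$ score $\zeta(r)=\frac12-\frac3{2r}$ has mean zero and variance $\frac12$. We combine these scores as in Stam's inequality [16]. For smooth $\xi$ of compact support, integration by parts in $Z_l$, and then in each $R_\nu$, gives
$$\mathbb E[(Z_l^2-1)\xi(W)\mid U]=2\lambda_l\,\mathbb E[Z_l^2\xi'(W)\mid U]=2\lambda_l\,\mathbb E\Big[Z_l^2\,\frac{\sum_\nu\omega_\nu\zeta(R_\nu)}{\Omega^2}\,\xi(W)\,\Big|\,U\Big].$$
By Cauchy–Schwarz, $b_l\lesssim\lambda_l/(\omega+\Lambda_6)$.

If $l\ge6$, then $\lambda_A\le\lambda_5\le\omega$. If $l\le5$, then $\lambda_5\le\lambda_A=\lambda_l$, and we also use $b_l\le\sqrt2$. In both cases,
$$b_l\lesssim\lambda_l/V,\qquad V=\lambda_A+\omega+\Lambda_5 .$$

*Step 4: integration.* Since $H_U^2\le2$, the previous steps yield
$$H^2\lesssim\mathbb E\min\{1,c^2/V^2\}=2c^2\int_0^{1/c}t\,\mathbb P(tV\le1)\,dt .$$
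The integrand vanishes unless $t\le1/\Lambda_5$ and $t\le1/\lambda_A$. For such $t$,
$$\mathbb P(t\omega\le1)\,\mathbb P(R\le1)\le e\,\mathbb Ee^{-t\omega R}\lesssim\pi(t).$$
The last step uses (5). If $A=\{l\}$ with $l\le4$, the $l$th factor of $\pi$ is missing from the Laplace transform, but that factor is at least $1/2$ because $t\lambda_l\le1$.

On the same range $D_\delta(t)\ge tc/3$, and also $tc\le1$. So the part of the integral with $t\ge1/(2\Lambda_1)$ is $\lesssim\mathcal I$. The remaining part is at most $\min\{1,c/\Lambda_1\}^2$. This is also $\lesssim\mathcal I$, because $\pi\ge1/4$ and $D_\delta\ge c/(6\Lambda_1)$ on $[1/(2\Lambda_1),1/\Lambda_1]$. $\square$

### 2.4 The detection boundary

We now return to $m$ blocks, with $r_m$ as in (1).

**Theorem 2.4.** *Fix a spectrum, $m\ge1$ and $\alpha,\beta\in(0,1)$.*

1. *For every $\delta$, every level $\alpha$ block test has power at most $\alpha+C(\Delta/r_m)^{1/4}$.*
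2. *There is a level $\alpha$ block test, not depending on $\delta$, with power at least $1-\beta$ whenever*
$$\Delta':=\sum_{l:\ \lambda_l\le\max\{\lambda_5,\,r_m/m\}}\lambda_l\delta_l^2\ \ge\ C_{\alpha,\beta}\,r_m .$$
3. *If $\delta$ is supported on the first coordinate, every level $\alpha$ block test has power at most $\alpha+C\Delta/(\sqrt m\,\Lambda_1)$.*

*Proof.* Define
$$\Psi(c)=\int_{\mathcal T}\pi(t)\min\{1,tc\}^2\frac{dt}t,\qquad \ell(c)=1+\log_+\frac{\Lambda_4}{\max\{c,\Lambda_5\}}.$$
We first show that
$$\Psi(c)\asymp\min\Big\{1,\ \Big(\frac c{G_1}\Big)^{1/2},\ \frac c{G_2},\ \Big(\frac c{G_3}\Big)^{3/2},\ \Big(\frac c{G_4}\Big)^2\ell(c)\Big\}, \tag{7}$$
omitting any term with $G_j=0$. For $c\ge\Lambda_1$ both sides have order one. Otherwise put $T=1/\max\{c,\Lambda_4\}$. For $t\le T$ we have $\pi(t)\lesssim(T/t)^{3/2}\pi(T)$, so the integral up to $T$ has order $c^2T^2\pi(T)$. There are two cases.

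- If $c\ge\Lambda_4$, then $T=1/c$, and $\pi(t)\lesssim(T/t)^{1/2}\pi(T)$ for $t\ge T$. Hence $\Psi(c)\asymp\pi(1/c)\asymp\prod_{j\le3}\min\{1,c/\Lambda_j\}^{1/2}$. This is the minimum of the first four terms of (7), and the fifth is no smaller.
- If $c<\Lambda_4$, then $\pi(t)\asymp(tG_4)^{-2}$ for $t\ge T$, and integration gives $\Psi(c)\asymp(c/G_4)^2\ell(c)$. Up to a constant this is the smallest term of (7), since $(c/\Lambda_4)^{1/2}\ell(c)$ is bounded.

The last four terms of (7) have order $1/m$ at, respectively,
$$c=G_1/m^2,\qquad G_2/m,\qquad G_3/m^{2/3},\qquad G_4/\sqrt{m\ell_m}.$$
The largest of these values is $c_*=r_m/m$. Multiplying $c$ by $a\ge1$ multiplies each of the four terms by at least $\sqrt a$. Therefore
$$m\Psi(ac_*)\lesssim\sqrt a\quad(a\le1),\qquad m\Psi(ac_*)\gtrsim\min\{m,\sqrt a\}\quad(a\ge1). \tag{8}$$

For part 1, note that $D_{\delta/\sqrt m}(t)\le t\Delta/m$. The total variation distance between the two laws of $(W_1,\dots,W_m)$ is at most $\sqrt m\,H(\delta/\sqrt m)$. By Theorem 2.2, this is $\lesssim(m\Psi(\Delta/m))^{1/2}$. Now apply (8) with $a=\Delta/r_m$; the claim is trivial if $a>1$.

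For part 3, (5) gives $D_{\delta/\sqrt m}(t)\le2\Delta/(m\Lambda_1)$ on $\mathcal T$. Since $\int_{\mathcal T}\pi\,dt/t\lesssim1$, the same argument applies.

For part 2, let $a\ge1$ and $u(t)=\min\{1,atc_*\}$. Reject when
$$\frac1m\sum_{i=1}^m\varphi_u(W_i)<\mathbb E\varphi_u(W(0))-\tfrac14\Psi(ac_*). \tag{9}$$
For $t\in\mathcal T$, each index in the sum defining $\Delta'$ satisfies $t/(1+2t\lambda_l)\ge\frac13\min\{t,1/c_*\}$. So $\Delta'\ge3ar_m$ implies $D_{\delta/\sqrt m}\ge u$ on $\mathcal T$. By Lemma 2.3, the mean of $\varphi_u(W_i)$ then drops by at least $\Psi(ac_*)/2$, while its variance is $\lesssim\Psi(ac_*)$ under both hypotheses.

By Chebyshev's inequality and (8), both error probabilities are at most $C/\min\{m,\sqrt a\}$, where we may take $C\ge1$. Put $m_0=C/\min\{\alpha,\beta\}$. If $m\ge m_0$, take $a=m_0^2$. If $m<m_0$, use the average instead: (4) suffices, because $\sqrt m\Lambda_1\le m_0^{3/2}r_m$. $\square$

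The test (9) involves the spectrum. When $\Lambda_5>0$, it depends continuously on $\lambda\in\ell^1$. Substituting the eigenvalues of the empirical covariance of a slowly growing subsample, in the manner of [17], therefore leaves its limiting error probabilities unchanged.

**Corollary 2.5.** *(a) If $\Lambda_5\ge\varepsilon\Lambda_1$, then $r_m\ge c_\varepsilon\sqrt m\,\Lambda_1$ for some $c_\varepsilon>0$. Thus, against every alternative, the average is optimal among block tests up to a constant factor in sample size.*

*(b) If $\Lambda_2>0$, then $\min_mr_m\asymp(\Lambda_1\Lambda_2)^{1/2}$, and this order is attained at $m=\lceil(\Lambda_1/\Lambda_2)^{1/2}\rceil$. Blocks of unequal sizes cannot improve on it.*

*Proof.* In (a), $G_4\ge\varepsilon\Lambda_1$ and $\ell_m\le1+\log(1/\varepsilon)$. In (b), $r_m\ge G_2$ for all $m$. At the stated $m$, every term of (1) is $\lesssim G_2$, since $\Lambda_4\le\Lambda_3\le\Lambda_2$. Finally, if the blocks hold fractions $w_i$ of the data, their squared Hellinger distances sum to at most $C\sum_i\Psi(w_i\Delta)\lesssim\Delta/G_2$, by (7). $\square$

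### 2.5 A growing number of blocks

The constants above are uniform in $m$, but the limit was taken with $m$ fixed. We now show that the same quantities govern additive statistics when $B$ and $m$ both grow, as for the choice $B=\sqrt n$ in [2]. Replace the perturbation $p/\sqrt n$ by $\epsilon p$, where $\epsilon=m^{1/4}/\sqrt n$. Then $n\,\mathrm{MMD}^2=\sqrt m\,\Delta$.

**Proposition 2.6.** *Let $B,m\to\infty$. Let $\varphi$ be continuous and of at most linear growth, with $\operatorname{Var}\varphi(W(0))>0$. Then $\sum_i\varphi(\hat W_i)$, standardized by its null mean and variance, converges in distribution to $\mathcal N(E_\varphi,1)$, where*
$$E_\varphi=\frac{\operatorname{Cov}\big(\varphi(W(0)),\ \frac12\sum_l\delta_l^2Z_l^2\big)}{\sqrt{\operatorname{Var}\varphi(W(0))}},\qquad\text{and}\qquad \sup_\varphi E_\varphi^2\asymp\int_{\mathcal T}\pi(t)D_\delta(t)^2\frac{dt}t .$$

*Proof.* Put $s=B\epsilon^2=m^{-1/2}$. The likelihood ratio of one block is $\prod_j(1+u_j+w_j)$, with $u_j=\epsilon(p(x_j)-p(y_j))$ and $w_j=-\epsilon^2p(x_j)p(y_j)$. Under the null, the terms in the expansion of this product are orthogonal.

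Exchanging all the $x_j$ with the $y_j$ fixes $\hat W_i$, so only terms with an even number of factors $u_j$ matter. Those containing some $w_j$ have total squared norm $O(s^2/B)$. Those with four or more factors $u_j$ have total squared norm $O(s^4)$. What remains is $1+\sum_{j<j'}u_ju_{j'}$.

Jointly with $\hat W_i$, the variable $s^{-1}\sum_{j<j'}u_ju_{j'}$ converges in distribution to $(N^2-\mathbb EN^2)/2$, where $(N,Z)$ is centered Gaussian with $\operatorname{Cov}(N,Z_l)=\delta_l$. This variable is bounded in $L^2$. All null moments of $\hat W_i$ are bounded as well, because given the unordered pairs it is a Rademacher polynomial of degree two with bounded second moment. Hence the mean of $\varphi(\hat W_i)$ changes by
$$s\operatorname{Cov}\Big(\varphi(W(0)),\ \tfrac12\sum_l\delta_l^2Z_l^2\Big)+o(s).$$
Its variance converges to $\operatorname{Var}\varphi(W(0))$, and Lyapunov's theorem gives the first claim.

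Bounded continuous functions are dense in $L^2$, so $\sup_\varphi E_\varphi^2$ is the variance of $\mathbb E[\frac12\sum_l\delta_l^2Z_l^2\mid W(0)]$. By (6), this variance equals $\lim_{s\downarrow0}4s^{-2}H(\sqrt s\,\delta)^2$. Theorem 2.2 and monotone convergence complete the proof. $\square$

The $B$-test corresponds to $\varphi(w)=w$, for which $E_\varphi=\Delta/(\sqrt2\Lambda_1)$. If $\delta$ is supported on $l\ge5$, then $D_\delta(t)\asymp t\Delta$ on $\mathcal T$. Letting $c\to0$ in (7), the best $\varphi$ improves on the $B$-test by a factor of order
$$\frac{\Lambda_1}{G_4}\Big(1+\log\frac{\Lambda_4}{\Lambda_5}\Big)^{1/2}.$$
Over any family of spectra, this factor is bounded if and only if $\Lambda_1/\Lambda_5$ is bounded.

## 3 Examples

We illustrate the results on two families of spectra. The numerical values are computed from $\chi^2$ quantiles; no simulations are involved.

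### 3.1 A few dominant eigenvalues

Let $\lambda_1=\dots=\lambda_d=1$. Let the sum of the other eigenvalues tend to zero, while they carry all of a fixed signal $\Delta$. Then $W_i$ tends to $\chi^2_d+\Delta/m$. Table 1 follows from (1) and (4).

| Test | Cost | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|---|---|
| Quadratic time | $n^2$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| $B$-test | $n^2/m$ | $\sqrt m$ | $\sqrt m$ | $\sqrt m$ | $\sqrt m$ | $\sqrt m$ |
| Best block test | $n^2/m$ | $1/m$ | $1$ | $m^{1/3}$ | $\sqrt{m/\log(em)}$ | $\sqrt m$ |

*Table 1: Order of the signal $\Delta$ needed for fixed error probabilities, with $d$ fixed.*

For $d\le2$, the gain is already achieved by rejecting when the *smallest* block statistic is large. If $d=2$, then $\chi^2_2$ is exponential, so $m\min_iW_i$ has exactly the law of $\chi^2_2+\Delta$. This test has the same power function as the quadratic time test, for every $m$.

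If $d=1$, take $m=10$ and both error probabilities equal to $5\%$. The quadratic time test needs $\Delta=3.84$, the average needs $\Delta=14.37$, and the minimum needs $\Delta=1.09$. The same ten numbers are thus 3.7 times worse than the full statistic when averaged, and 3.5 times better when minimized.

### 3.2 Wide Gaussian kernels

Let $P_0$ have compact support in $\mathbb R^d$ and nonsingular covariance, and let $k$ be Gaussian with a large bandwidth $\sigma$. In the Taylor basis, the centered feature map equals $(x-\mathbb Ex)/\sigma$ up to an error of norm $O(\sigma^{-2})$. So $d$ eigenvalues have order $\sigma^{-2}$, and the others sum to $O(\sigma^{-4})$.

Consider alternatives orthogonal to the $d$ leading eigenfunctions. For $d=1$, Theorem 2.4 gives a test with about $\sigma$ blocks that saves a factor of order $\sigma$ in samples over the quadratic time test. For $d=2$, up to about $\sigma^2$ blocks can be used at only a constant factor loss in sample size. This is qualitatively the setting in which the median heuristic failed in the synthetic experiment of [2]: planar data, with a difference on a much finer scale than the bandwidth.

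## 4 Discussion

For the average, larger blocks are always at least as good, whatever the kernel, the local alternative and the level. For the block statistics themselves this is false. They contain regularized Fisher discriminants, discounted by the probability that a block has little noise in the leading eigendirections. That probability falls so quickly with the number of directions that at most four of them can be profitably suppressed.

This settles, for disjoint blocks and local alternatives, how much the suggestion of Zaremba et al. concerning two-stage statistics can achieve. No function of the block statistics, whether a sum of products or anything else, improves on the quadratic time test by more than a factor of order $(\Lambda_1/\Lambda_2)^{1/2}$ in sample size, and this order is attained. The gains depend on the direction of the alternative. By part 3 of Theorem 2.4, the average remains optimal up to constants in the worst case over alternatives with a given MMD.

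Our lower bounds for arbitrary block tests concern the limiting distribution of the block statistics. When $m$ grows with $n$, we have treated only additive statistics. A finite sample lower bound would need some regularity of the test, since the exact value of a block statistic can encode the whole block. We have not optimized the constants, and blocks sampled with replacement, as in [5], are not covered.
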